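\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{table}{section}

\title{An optimal parameter-free method for weakly smooth multiobjective optimization with convex and non-convex objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the first-order oracle complexity of finding approximate Pareto stationary points when the objectives have H\"older continuous gradients and only some of them are convex. Let $\nu$ be the smallest H\"older exponent of all objectives and $\mu$ the smallest one of the non-convex objectives. Existing methods reduce the squared stationarity measure below $\eps$ in $O(\eps^{-(1+\nu)/(2\nu)})$ iterations. We prove that the optimal number of evaluations is
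\[
\Theta\Big(\eps^{-\frac{(1+\nu)(1+3\mu)}{2\mu(1+3\nu)}}\Big).
\]
For $\mu=1$ this exponent is less than $2$, however small $\nu$ is. The upper bound is attained by a proximal gradient method that is told neither the problem constants nor which objectives are convex. The lower bound holds for all randomized methods, and it shows that two objectives together can be polynomially harder than each of them alone. Both bounds also cover weakly convex objectives and fully convex problems, and they match in the H\"older coefficients and the initial gap.
\end{abstract}

\section{Introduction}\label{sec:intro}

Multiobjective optimization deals with several criteria at once, and the criteria of one model are often of different kinds. For example, a smooth non-convex loss may be traded against a convex criterion of low regularity, such as $\|Ax-b\|_p^p$ with $p$ close to $1$. This paper determines how many gradient evaluations such problems require.

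We study the problem
\begin{equation}\label{prob}
\text{minimize}\quad F(x)=(F_1(x),\ldots,F_m(x))^\top\quad\text{over } x\in\RR^n,\qquad F_i=f_i+g_i .
\end{equation}
Each $g_i:\RR^n\to\RR\cup\{\infty\}$ is a known proper closed convex function. Each $f_i:\RR^n\to\RR$ is a black-box $C^1$ function whose gradient is H\"older continuous with exponent $\nu_i\in(0,1]$. We write $\nu=\min_i\nu_i$. Stationarity is measured by $\ell w_\ell(x)$ (see Section~\ref{sec:pre}), which equals $\frac12\|\nabla f_1(x)\|^2$ if $m=1$ and $g_1=0$. All rates below are quoted on this squared scale.

\paragraph{Related works}
Tanabe et al.\ introduced a proximal gradient method (PGM) for \eqref{prob} and analyzed it for Lipschitz gradients \cite{TFY19,TFY23}. Lower bounds for that setting are studied in \cite{Sam25}. For H\"older gradients, the parameter-free methods of \cite{PG25,AAS25} need $O(\eps^{-(1+\nu)/(2\nu)})$ iterations. Our starting point is the work of Miyazaki, Ito and Yagishita \cite{MIY26}. They obtained this rate for the stronger criterion $\ell w_\ell(x)\le\eps$, and the rate $O(\eps^{-1/(2\nu)})$ when all objectives are convex. They observed that the roughest objective dictates both bounds, and both exponents tend to infinity as $\nu\to0$. This raises the question of whether the roughest objective also dictates the complexity of the problem itself, in particular when it is convex and the others are not.

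For a single objective, several extreme cases are understood. Optimal methods for the function value of weakly smooth convex problems are given in \cite{NN85,Nes15}. The methods of \cite{GLZ19} retain this rate and achieve $O(\eps^{-(1+\nu)/(2\nu)})$ without convexity. The latter rate is optimal for general non-convex functions, by \cite{CDHS20} for $\nu=1$ and by \cite{GD26} for H\"older gradients. For an $H$-weakly convex function with $M$-Lipschitz gradient, the rate $O(\sqrt{MH}/\eps)$ is attained up to logarithms in \cite{CDHS18} and by a parameter-free method in \cite{LOZ23}. Related lower bounds for Lipschitz gradients appear in \cite{CDHS21,ZG19}. For nonsmooth weakly convex functions, $O(\eps^{-2})$ holds for the Moreau envelope \cite{DD19}. To our knowledge, the optimal rate for a weakly smooth convex function coupled with a smoother non-convex one has not been determined, whether they are two objectives or two terms of a sum.

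\paragraph{Contribution of this research}
We find the complexity of \eqref{prob} for every convexity pattern and all values of the constants, up to a factor that depends only on the smallest exponent. Table~\ref{table:works} compares the results with earlier ones.
\begin{itemize}
\item Algorithm~\ref{alg:main} returns a point $x$ with $F(x)\le F(x^0)$ and $\ell w_\ell(x)\le\eps$ for all $\ell>0$ (Theorem~\ref{thm:upper}). If $\mu$ is the smallest H\"older exponent among the non-convex objectives, it uses
\begin{equation}\label{eq:rate}
O\Big(\eps^{-\frac{(1+\nu)(1+3\mu)}{2\mu(1+3\nu)}}\Big)
\end{equation}
evaluations. Here a weakly convex objective counts as having exponent $1$ in the definition of $\mu$. If all objectives are convex, it uses $O(\eps^{-(1+\nu)/(1+3\nu)})$ evaluations. The method needs no information on smoothness or convexity.
\item No randomized method can improve these bounds (Theorem~\ref{thm:lower}). Hence, in the presence of a non-convex objective, the exponent $(1+\nu)/(2\nu)$ is optimal if and only if $\mu=\nu$. The proof combines two constructions whose H\"older constants do not deteriorate with the number of stages: a monotone non-convex chain built on a binary tree, and a convex chain with a bounded gradient.
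\end{itemize}

Section~\ref{sec:pre} defines the problem class and the merit functions. Section~\ref{sec:proposed} contains the method, its analysis, the lower bound and a comparison. Section~\ref{sec:conclusion} discusses the limitations of the results.

\section{Preliminaries}\label{sec:pre}

We write $[1:m]=\{1,\ldots,m\}$ and $\dom F=\bigcap_i\dom g_i$. The norm is Euclidean, $\BB(y,\rho)$ is the closed ball with center $y$ and radius $\rho$, and vector inequalities are componentwise. For a map $G$, let $[G]_\kappa=\sup_{x\ne y}\|G(x)-G(y)\|/\|x-y\|^\kappa$. An \emph{oracle call} returns the values and gradients of all $f_i$ at one point. Convex subproblems that involve only the $g_i$ and known data are assumed to be solvable.

\paragraph{Pareto optimality and merit functions}
For $x\in\dom F$ and $\ell>0$, the merit functions of \cite{TFY24} are
\begin{align*}
u_0(x)&=\sup_{y}\min_{i\in[1:m]}\{F_i(x)-F_i(y)\},\\
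w_\ell(x)&=\max_{y}\Big[\min_{i\in[1:m]}\{\nabla f_i(x)^\top(x-y)+g_i(x)-g_i(y)\}-\frac\ell2\|y-x\|^2\Big].
\end{align*}
Both are nonnegative. The zeros of $u_0$ are the weakly Pareto optimal points, and the zeros of $w_\ell$ are the Pareto stationary points. If all $g_i$ vanish, the minimax theorem gives
\begin{equation}\label{eq:minnorm}
2\ell w_\ell(x)=\min\Big\{\Big\|\sum_i\lambda_i\nabla f_i(x)\Big\|^2 \;\Big|\; \lambda\ge0,\ \sum_i\lambda_i=1\Big\}.
\end{equation}

\paragraph{Problem class}
Let $x^0\in\dom F$ be the initial point.

\begin{assumption}\label{asm}
There are $\Delta>0$, $M_i>0$, $H_i\ge0$ and $\nu_i,\mu_i\in(0,1]$ such that $u_0(x^0)\le\Delta$ and, for all $x,y\in\dom F$ and $i\in[1:m]$,
\begin{gather}
\|\nabla f_i(x)-\nabla f_i(y)\|\le M_i\|x-y\|^{\nu_i},\label{eq:holder}\\
f_i(y)\ge f_i(x)+\nabla f_i(x)^\top(y-x)-H_i\|y-x\|^{1+\mu_i}.\label{eq:para}
\end{gather}
\end{assumption}

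Condition \eqref{eq:holder} implies
\begin{equation}\label{eq:taylor}
|f_i(y)-f_i(x)-\nabla f_i(x)^\top(y-x)|\le M_i\|y-x\|^{1+\nu_i}.
\end{equation}
Thus \eqref{eq:para} is no restriction when $(H_i,\mu_i)=(M_i,\nu_i)$. The choice $H_i=0$ describes a convex objective, and $\mu_i=1$ describes a weakly convex one. Put $\theta=\min_i\min\{\nu_i,\mu_i\}$. Throughout, $c$ and $C$ denote positive constants that depend only on $\theta$ and may change from line to line.

For a tolerance $\eps>0$, define
\[
r_j=\max\Big\{\Big(\frac{\sqrt\eps}{H_j}\Big)^{1/\mu_j},\Big(\frac{\sqrt\eps}{M_j}\Big)^{1/\nu_j}\Big\},\qquad
r=\min\Big\{\frac{\Delta}{\sqrt\eps},r_1,\ldots,r_m\Big\},
\]
where $r_j=\infty$ if $H_j=0$, and
\begin{equation}\label{eq:Q}
N(\rho)=\max_{i\in[1:m]}\Big(\frac{M_i\rho^{\nu_i}}{\sqrt\eps}\Big)^{\frac{2}{1+3\nu_i}},\qquad
Q=\frac{\Delta}{\sqrt\eps\,r}\,\big(1+N(r)\big).
\end{equation}
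We will show that $Q$ is the complexity of the class. Informally, all objectives look convex within distance $r$, a convex problem on a ball of this radius costs $1+N(r)$ calls, and $\Delta/(\sqrt\eps\,r)$ such problems must be solved. The quantities $r$ and $N(r)$ may be determined by different objectives.

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{asm}, the following hold.
\begin{enumerate}[(i)]
\item If $x,y\in\dom F$ and $\|y-x\|\le r$, then
$f_j(y)\ge f_j(x)+\nabla f_j(x)^\top(y-x)-\sqrt\eps\,r^{-\theta}\|y-x\|^{1+\theta}$ for all $j$.
\item For $\rho>0$ and $t\in(0,1]$, we have $t^{1/2}N(\rho)\le N(t\rho)\le t^{\theta/2}N(\rho)$. In particular, $(1+N(\rho))/\rho$ is decreasing in $\rho$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $r\le r_j$, we have $H_jr^{\mu_j}\le\sqrt\eps$ or $M_jr^{\nu_j}\le\sqrt\eps$. Assertion (i) follows from \eqref{eq:para} in the first case and from \eqref{eq:taylor} in the second. Assertion (ii) follows from $2\nu_i/(1+3\nu_i)\in[\theta/2,1/2]$.
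\end{proof}

\paragraph{Existing proximal gradient methods}
The PGM of \cite{MIY26} linearizes all $f_i$ at the current point and selects the step parameter $\ell$ by backtracking. The leading term of its bound \cite[Theorem~3.1]{MIY26} is of order $\max_i\Delta M_i^{1/\nu_i}\eps^{-(1+\nu_i)/(2\nu_i)}$. This corresponds to steps of length $\min_i(\sqrt\eps/M_i)^{1/\nu_i}$, the distance within which all objectives look \emph{linear}. Our method takes steps of length about $r$, which can be much larger.

\section{Proposed parameter-free method and its optimality}\label{sec:proposed}

For $y,v\in\dom F$ and $\sigma>0$, we use a penalized improvement function and its convex model:
\begin{align*}
\Psi_{y,\sigma}(z)&=\max_{i\in[1:m]}\{F_i(z)-F_i(y)\}+\sigma\|z-y\|,\\
\Psi_{y,\sigma}(z;v)&=\max_{i\in[1:m]}\{f_i(v)+\nabla f_i(v)^\top(z-v)+g_i(z)-F_i(y)\}+\sigma\|z-y\|.
\end{align*}
Algorithm~\ref{alg:main} maintains a radius $\rho_k$. In each iteration it minimizes $\Psi$ approximately on balls of radii $\rho_k,\rho_k/2,\ldots$ with slowly increasing penalties, as if the problem were convex. A long move on the first ball decreases every objective by a definite amount, and the radius is doubled. A long move on a later ball would be impossible for nearly convex objectives, and the radius is halved.

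The norm penalty comes from Ekeland's principle \cite{Eke74}. Shrinking regions with increasing slopes are used in flow trapping \cite{BM20,HZ23}, and the idea is related to recursive regularization \cite{AZ18,LOZ23}. The subroutine (Algorithm~\ref{alg:apg}) is a standard accelerated scheme \cite{Tse08} with the relaxed descent test of \cite{Nes15}.

\begin{algorithm}[ht]
\caption{Parameter-free proximal gradient method with radius backtracking}\label{alg:main}
\textbf{Input:} $x^0\in\dom F$, $\eps>0$, $\rho_0>0$. Put $\eta=\sqrt\eps/3$ and $\sigma_s=\big(2-\frac1{s+1}\big)\eta$ for $s\ge0$.
\begin{algorithmic}[1]
\FOR{$k=0,1,2,\ldots$}
\STATE Set $y^0\leftarrow x^k$ and $s\leftarrow-1$.
\REPEAT
\STATE Set $s\leftarrow s+1$, $t_s\leftarrow2^{-s}\rho_k$ and $\delta_s\leftarrow(\sigma_{s+1}-\sigma_s)t_s/16$.
\STATE Compute $\hat y\in\argmin\{\Psi_{y^s,3\eta}(z;y^s)\mid z\in\BB(y^s,t_s)\}$.
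\STATE If $\|\hat y-y^s\|<t_s$, $F(\hat y)\le F(y^s)$ and $\max_i\|\nabla f_i(\hat y)-\nabla f_i(y^s)\|\le\eta$, then \textbf{return} $\hat y$.
\STATE If $\|\hat y-y^s\|=t_s$ and $\Psi_{y^s,\sigma_s}(\hat y)\le0$, set $y^{s+1}\leftarrow\hat y$. Otherwise set $y^{s+1}\leftarrow\mathrm{APG}(y^s,\sigma_s,t_s,\delta_s)$.
\UNTIL{$\|y^{s+1}-y^s\|>t_s/2$}
\STATE Set $x^{k+1}\leftarrow y^{s+1}$.
\STATE If $s=0$, set $\rho_{k+1}\leftarrow2\rho_k$ (\emph{successful} iteration). Otherwise set $\rho_{k+1}\leftarrow\rho_k/2$ (\emph{unsuccessful} iteration).
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\mathrm{APG}(y,\sigma,t,\delta)$, where $\Psi=\Psi_{y,\sigma}$}\label{alg:apg}
\begin{algorithmic}[1]
\FOR{$K=1,2,4,8,\ldots$}
\STATE Set $z^0\leftarrow y$ and $\bar z^0\leftarrow y$.
\FOR{$k=1,\ldots,K$}
\STATE Set $\alpha_k\leftarrow2/(k+1)$, $\gamma_k\leftarrow\delta K^2/(kt^2)$ and $v^k\leftarrow(1-\alpha_k)\bar z^{k-1}+\alpha_kz^{k-1}$.
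\STATE Compute $z^k\leftarrow\argmin\{\Psi(z;v^k)+\frac{\gamma_k}2\|z-z^{k-1}\|^2\mid z\in\BB(y,t)\}$.
\STATE Set $\bar z^k\leftarrow(1-\alpha_k)\bar z^{k-1}+\alpha_kz^k$.
\ENDFOR
\STATE If \eqref{eq:P} holds, \textbf{return} whichever of $\bar z^K$ and $y$ has the smaller value of $\Psi$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The test in Algorithm~\ref{alg:apg} is
\begin{equation}\label{eq:P}\tag{P}
\Psi(\bar z^k)\le\Psi(\bar z^k;v^k)+\alpha_k\Big(\frac{\gamma_k}2\|z^k-z^{k-1}\|^2+\delta\Big)\qquad\text{for all }k\in[1:K].
\end{equation}
All points generated by the subroutine lie in $\BB(y,t)\cap\dom F$. The next lemma shows that its cost does not depend on convexity, while its accuracy does.

\begin{lemma}\label{lem:apg}
Let Assumption~\ref{asm} hold.
\begin{enumerate}[(i)]
\item Algorithm~\ref{alg:apg} stops after at most $C\big(1+\max_i(M_it^{1+\nu_i}/\delta)^{2/(1+3\nu_i)}\big)$ oracle calls. Its output $y^+$ satisfies $\Psi(y^+)\le0$.
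\item If $2t\le r$ and $\sqrt\eps\,r^{-\theta}(2t)^{1+\theta}\le\delta$, then $\Psi(y^+)\le\Psi(z)+4\delta$ for all $z\in\BB(y,t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Put $a=\|z^k-z^{k-1}\|$. Since $\|\bar z^k-v^k\|=\alpha_ka$, inequality \eqref{eq:taylor} gives $\Psi(\bar z^k)-\Psi(\bar z^k;v^k)\le\max_iM_i(\alpha_ka)^{1+\nu_i}$. For each $i$ we have
\[
\frac{\gamma_k}2a^2+\delta\ge\delta\Big(\frac{K^2a^2}{2kt^2}\Big)^{\frac{1+\nu_i}2}
\qquad\text{and}\qquad
\alpha_k^{\nu_i}(2k)^{\frac{1+\nu_i}2}\le4K^{\frac{1-\nu_i}2}.
\]
Hence \eqref{eq:P} holds as soon as $K^{(1+3\nu_i)/2}\ge4M_it^{1+\nu_i}/\delta$ for all $i$. A trial costs at most $2K$ calls and $K$ is doubled, which gives the bound. Moreover, $\Psi(y^+)\le\Psi(y)=0$.

(ii) Let $z\in\BB(y,t)\cap\dom F$ and consider the accepted trial. We use \eqref{eq:P}, the convexity of $\Psi(\cdot;v^k)$, and the strong convexity of the subproblem defining $z^k$. These give
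\[
\Psi(\bar z^k)\le(1-\alpha_k)\Psi(\bar z^{k-1};v^k)+\alpha_k\Big[\Psi(z;v^k)+\frac{\gamma_k}2\big(\|z-z^{k-1}\|^2-\|z-z^k\|^2\big)+\delta\Big].
\]
We have $\|z-v^k\|\le2t$ and $\|\bar z^{k-1}-v^k\|\le2\alpha_kt$. So Lemma~\ref{lem:basic}(i) yields $\Psi(z;v^k)\le\Psi(z)+\delta$ and $\Psi(\bar z^{k-1};v^k)\le\Psi(\bar z^{k-1})+\alpha_k\delta$. Multiplying by $A_k=k(k+1)/2$, we obtain
\[
A_k\big(\Psi(\bar z^k)-\Psi(z)\big)\le A_{k-1}\big(\Psi(\bar z^{k-1})-\Psi(z)\big)+3k\delta+\frac{\delta K^2}{2t^2}\big(\|z-z^{k-1}\|^2-\|z-z^k\|^2\big).
\]
Summation over $k$ gives $A_K(\Psi(\bar z^K)-\Psi(z))\le3\delta A_K+\delta K^2/2\le4\delta A_K$.
\end{proof}

In both branches of step 7 of Algorithm~\ref{alg:main} we have $\Psi_{y^s,\sigma_s}(y^{s+1})\le0$, that is,
\begin{equation}\label{eq:descent}
F_i(y^{s+1})\le F_i(y^s)-\sigma_s\|y^{s+1}-y^s\|\qquad(i\in[1:m]).
\end{equation}

\begin{lemma}\label{lem:outer}
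Under Assumption~\ref{asm}, Algorithm~\ref{alg:main} has the following properties.
\begin{enumerate}[(i)]
\item A returned point $\hat y$ satisfies $F(\hat y)\le F(x^0)$ and $\ell w_\ell(\hat y)\le\eps$ for all $\ell>0$.
\item Iteration $k$ uses at most $C(1+N(\rho_k))$ oracle calls.
\item There is $c_0\in(0,1)$, depending only on $\theta$, such that no iteration with $\rho_k\le c_0r$ is unsuccessful.
\end{enumerate}
\end{lemma}
\begin{proof}
We repeatedly use the inequality $\max_ia_i-\max_ib_i\le\max_i(a_i-b_i)$.

(i) The first claim follows from \eqref{eq:descent} and step 6. The point $\hat y$ is interior to the ball, so it minimizes the convex function $\Psi_{y^s,3\eta}(\cdot;y^s)$ over $\RR^n$. Therefore
\[
\max_i\{\nabla f_i(y^s)^\top(z-\hat y)+g_i(z)-g_i(\hat y)\}\ge-3\eta\|z-\hat y\|\qquad(z\in\RR^n).
\]
By step 6, the same holds with $\nabla f_i(\hat y)$ in place of $\nabla f_i(y^s)$ and $4\eta$ in place of $3\eta$. Hence $w_\ell(\hat y)\le\max_{a\ge0}(4\eta a-\ell a^2/2)=8\eta^2/\ell\le\eps/\ell$.

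(ii) Suppose that $N(t_s)\le1/9$. Then $M_it_s^{\nu_i}\le\eta$ for all $i$. From $\Psi_{y^s,3\eta}(\hat y;y^s)\le0$ and \eqref{eq:taylor} we get $\Psi_{y^s,2\eta}(\hat y)\le0$. If $\|\hat y-y^s\|<t_s$, the method therefore returns in step 6. Otherwise $y^{s+1}=\hat y$, because $\sigma_s\le2\eta$, and the inner loop ends.

Since $N(t_s)\le2^{-s\theta/2}N(\rho_k)$, the inner loop has at most $C(1+N(\rho_k))$ stages. We have $\delta_s=\sqrt\eps\,t_s/(48(s+1)(s+2))$. By Lemma~\ref{lem:apg}(i), stage $s$ costs at most $C\big(1+(s+2)^42^{-s\theta/2}N(\rho_k)\big)$ calls. Summation over $s$ proves the claim.

(iii) Choose $c_0$ so that $96(s+1)(s+2)(2^{1-s}c_0)^\theta\le1$ for all $s\ge0$. If $\rho_k\le c_0r$, then Lemma~\ref{lem:apg}(ii) applies at every stage.

Suppose that $\|y^{s+1}-y^s\|\le t_s/2$ and that $y^{s+2}$ is computed. Then $y^{s+1}$ was produced by Algorithm~\ref{alg:apg}, and $y^{s+2}\in\BB(y^{s+1},t_s/2)\subset\BB(y^s,t_s)$. Put $a=\|y^{s+2}-y^{s+1}\|$. By \eqref{eq:descent} and Lemma~\ref{lem:apg}(ii) with $z=y^{s+2}$,
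\begin{align*}
-\sigma_{s+1}a&\ge\max_i\{F_i(y^{s+2})-F_i(y^{s+1})\}\\
&\ge\max_i\{F_i(y^{s+2})-F_i(y^s)\}-\max_i\{F_i(y^{s+1})-F_i(y^s)\}\ge-\sigma_sa-4\delta_s.
\end{align*}
Thus $a\le4\delta_s/(\sigma_{s+1}-\sigma_s)=t_{s+1}/2$. By induction, an inner loop that does not end at $s=0$ can end only by returning in step 6.
\end{proof}

We can now state the upper bound.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{asm} hold. For any $\eps>0$ and $\rho_0>0$, Algorithm~\ref{alg:main} returns a point $x$ with $F(x)\le F(x^0)$ and $\sup_{\ell>0}\ell w_\ell(x)\le\eps$ after at most
\[
C\big(Q+N(\rho_0)+|\log(\rho_0/r)|\big)
\]
oracle calls. If $\rho_0\le\Delta/\sqrt\eps$, then $N(\rho_0)\le Q$.
\end{theorem}
\begin{proof}
Write $\bar N=1+N$ and $\bar\rho=c_0r/2$. By Lemma~\ref{lem:outer}, it suffices to bound $\sum_k\bar N(\rho_k)$ over any finite number of initial iterations. Such a bound also proves termination, since $\bar N\ge1$.

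\emph{Successful iterations.} By \eqref{eq:descent}, no iteration increases an objective, and a successful one decreases each objective by at least $\eta\rho_k/2$. Since $u_0(x^0)\le\Delta$, the radii of the successful iterations sum to at most $6\Delta/\sqrt\eps$. For $\rho_k>\bar\rho$, Lemma~\ref{lem:basic}(ii) gives
\[
\bar N(\rho_k)\le\rho_k\bar N(\bar\rho)/\bar\rho\le C\rho_k\bar N(r)/r.
\]
So these iterations contribute at most $CQ$. By Lemma~\ref{lem:outer}(iii), radii $\rho_k\le\bar\rho$ occur only in an initial run of doublings. By Lemma~\ref{lem:basic}(ii), this run contributes at most $C(\bar N(r)+|\log(\rho_0/r)|)$, and $\bar N(r)\le Q$.

\emph{Unsuccessful iterations.} Between two unsuccessful iterations with the same radius $\rho$ there is a successful one with radius $\rho/2$. If $\rho>\rho_0$, there is also one before the first of them. Since $\bar N(\rho)\le2\bar N(\rho/2)$, the unsuccessful iterations matched in this way contribute at most twice as much as the successful ones. The unmatched ones have distinct radii of the form $2^{-l}\rho_0>c_0r$ with $l\ge0$. They contribute at most $C(\bar N(\rho_0)+|\log(\rho_0/r)|)$.

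Finally, the iteration that returns has $k=0$ or $\bar N(\rho_k)\le2\bar N(\rho_{k-1})$. This proves the bound. The last claim follows from $\bar N(\Delta/\sqrt\eps)\le Q$, which holds by Lemma~\ref{lem:basic}(ii).
\end{proof}

\subsection{Lower complexity bound}\label{sec:lower}

A convex objective is the same function in all $\Delta/(\sqrt\eps\,r)$ local problems, so one might hope to reuse information about it and avoid the product in \eqref{eq:Q}. We show that this is impossible.

We use the framework of randomly rotated chain functions \cite{WS17,CDHS20}, and we place convex chains between the links of a non-convex chain, as was done for smooth minimax problems in \cite{LTZJ21}. The usual chains are sums of $T$ terms that can all be active at once. Their H\"older constants with exponent $\kappa<1$ grow like $T^{(1-\kappa)/2}$, so both chains have to be replaced.

Fix integers $J\ge0$ and $L\ge2$. Take a complete binary tree of height $J$, which has $T=2^{J+1}-1$ nodes. List the nodes in post-order: first the left subtree, then the right subtree, then the root. Each node $v$ owns a block of $L$ consecutive coordinates $x_{v,1},\ldots,x_{v,L}$ of $x\in\RR^d$, where $d=TL$. Put $a_v=x_{v,1}$ and $b_v=x_{v,L}$. The last coordinate $x_d$ is thus $b_{\rm root}$.

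Let $x^{[k]}$ be $x$ with all coordinates after the $k$th set to zero, and let $\tau=1/(4L^{3/2})$. We call $G:\RR^d\to\RR$ a \emph{chain} if, for every $k\in[1:d]$,
\[
|x_l|\le\tau\ \text{ for all }l\ge k\quad\Longrightarrow\quad G(x)=G(x^{[k]}).
\]

\paragraph{The non-convex chain}
Define
\[
\phi(t)=\begin{cases}0,&t\le1,\\ (t-1)^2/2,&1\le t\le2,\\ 1-(3-t)^2/2,&2\le t\le3,\\ 1,&t\ge3,\end{cases}
\qquad\qquad\psi(t)=\phi\Big(\frac{t+7}4\Big).
\]
Then $0\le\phi'\le1$, the derivative $\phi'$ is $1$-Lipschitz, and $(\phi')^2=2\min\{\phi,1-\phi\}$. Also $\psi'\ge1/8$ on $[-1,3]$.

Put $\beta=2/(2+\theta)$, so that $\beta<1<\beta(1+\theta)$. Let $s_h=2^{\beta h}$, $W_0=2$ and $W_h=2W_{h-1}+2s_h$. Then $W_h\le C2^h$. For a node $v$ of height $h$, put $q_v=\phi(b_v/s_h)$. For a leaf, let $U_v=\psi(a_v)$. For a node of height $h\ge1$ with left child $v'$ and right child $v''$, let
\begin{equation}\label{eq:tree}
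\begin{aligned}
V_v&=(1-q_{v''})\,U_{v''}+q_{v''}\big(W_{h-1}+s_h\psi(a_v/s_h)\big),\\
U_v&=(1-q_{v'})\,U_{v'}+q_{v'}\big(W_{h-1}+V_v\big).
\end{aligned}
\end{equation}
Finally, let $U=U_{\rm root}$. The value $q_v=1$ records that the subtree of $v$ is finished, and it switches off the dependence on the variables inside that subtree.

\begin{lemma}\label{lem:U}
The function $U$ has the following properties.
\begin{enumerate}[(i)]
\item $0\le U\le CT$ and $\nabla U\ge0$. Both $\nabla U(x)$ and $x^\top\nabla U(x)$ are bounded on $\RR^d$.
\item $[\nabla U]_\kappa\le C$ for all $\kappa\in[\theta,1]$.
\item If $-1\le a_v\le b_v+1$ for all nodes $v$ and $x_d\le2$, then $\|\nabla U(x)\|\ge1/8$.
\item $U$ is a chain.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By induction, $0\le V_v\le W_{h-1}+s_h$ and $0\le U_v\le W_h-s_h$ at height $h$. Hence both lines of \eqref{eq:tree} have the form $Z=(1-q)X+qY$, where $q=\phi(b/s_{h-1})$ and $s_{h-1}\le Y-X\le W_h$. The functions $X$, $Y$ and $q$ depend on disjoint sets of variables. We call such an operation a \emph{switch}. Its gradient is the orthogonal sum
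\begin{equation}\label{eq:switch}
\nabla Z=(1-q)\nabla X+q\nabla Y+(Y-X)\nabla q.
\end{equation}
Thus nonnegativity of the gradient is preserved. Moreover, $\|\nabla Z\|\le\max\{\|\nabla X\|,\|\nabla Y\|\}+W_h/s_{h-1}$. Summing a geometric series, we see that all gradients at height $h$ have norm at most $C2^{(1-\beta)h}$. A partial derivative of $U$ vanishes when its variable exceeds $5s_J$ in absolute value, so $x^\top\nabla U(x)$ is bounded.

(ii) Compare \eqref{eq:switch} at two points at distance $t$. The value of $q$ changes by at most $\min\{1,t/s_{h-1}\}$. The map $(Y-X)\nabla q$ has norm at most $C2^{(1-\beta)h}$ and Lipschitz constant at most $C2^{(1-\beta)h}/s_{h-1}$. Since $\min\{1,t/s_{h-1}\}\le(t/s_{h-1})^\kappa$, we get
\[
[\nabla Z]_\kappa\le\max\{[\nabla X]_\kappa,[\nabla Y]_\kappa\}+C2^{(1-\beta(1+\theta))h}.
\]
The increments are summable over $h$, and the derivative of $s_h\psi(\cdot/s_h)$ has $\kappa$-seminorm at most $1$. This proves (ii).

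(iii) Consider a switch in which either $q\le1/2$ and $\|\nabla X\|\ge1/8$, or $q>1/2$ and $\|\nabla Y\|\ge1/8$. Put $\bar q=\min\{q,1-q\}$. By \eqref{eq:switch} and $Y-X\ge s_{h-1}$,
\begin{equation}\label{eq:keep}
\|\nabla Z\|^2\ge(1-\bar q)^2/64+2\bar q\ge1/64.
\end{equation}
We show by induction on the height that $q_v\le1/2$ implies $\|\nabla U_v\|\ge1/8$. If $q_v\le1/2$, then $b_v\le2s_h$. So $a_v/s_h\in[-1,3]$ and $\psi'(a_v/s_h)\ge1/8$, which settles the case of a leaf. For an inner node, \eqref{eq:keep} and the induction hypothesis for $v''$ give $\|\nabla V_v\|\ge1/8$. Then \eqref{eq:keep} and the hypothesis for $v'$ give $\|\nabla U_v\|\ge1/8$. It remains to note that $x_d\le2$ implies $q_{\rm root}\le1/2$.

(iv) Let $|x_l|\le\tau$ for $l\ge k$. Every $q_v$ has the same value at $x$ and $x^{[k]}$. Expanding \eqref{eq:tree} shows that $U$ is affine in the numbers $\psi(a_v/s_h)$, with coefficients that depend only on the $q$'s. If $v$ has a predecessor $v^-$ in post-order, its coefficient contains the factor $q_{v^-}$. Indeed, the term of an inner node $v$ carries $q_{v''}$, and all terms from the subtree of $v''$ carry $q_{v'}$. If the index of $a_v$ exceeds $k$, then the index of $b_{v^-}$ is at least $k$, so $q_{v^-}=0$. Hence $U(x)=U(x^{[k]})$.
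\end{proof}

\paragraph{The convex chain}
The convex function passes information from $a_v$ to $b_v$ one coordinate at a time. Put $\omega_1=\omega_L=1$ and $\omega_l=\sqrt L$ for $1<l<L$, so that $\sum_l\omega_l^{-2}\le3$. Define $D\in\RR^{d\times d}$ by
\[
(Dx)_{v,1}=-x_{v,1},\qquad(Dx)_{v,l}=\omega_{l-1}x_{v,l-1}-\omega_lx_{v,l}\quad(2\le l\le L).
\]
Then $\|D\|\le2\sqrt L$ and $(D^\top p)_{v,l}=\omega_l(p_{v,l+1}-p_{v,l})$, where $p_{v,L+1}=0$. Let $e_1$ be the first unit vector, let $\mathbf 1$ be the vector of ones, and put $\zeta=2e_1-\frac1{2L}\mathbf 1$. Define
\begin{gather*}
P=\big\{p\in[0,1]^d\ \big|\ \|D^\top p^{[k]}\|\le\sqrt L\ \text{ for all }k\in[1:d]\big\},\\
E(x)=\max_{p\in P}\Big\{p^\top(Dx+\zeta)-\frac1{2L}\|p\|^2\Big\}.
\end{gather*}
The set $P$ bounds the gradient independently of $T$. It is also closed under truncation, which gives the chain property.

\begin{lemma}\label{lem:E}
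The function $E$ has the following properties.
\begin{enumerate}[(i)]
\item $E$ is convex, $E\ge0$, $E(0)\le2$, $\|\nabla E\|\le\sqrt L$ and $[\nabla E]_1\le4L^2$.
\item If $\|\nabla E(x)\|\le1/4$, then $-1\le a_v\le b_v+1$ for all $v$, and $x_L\ge1$.
\item For all $\lambda,\lambda'\ge0$, we have $\lambda\|\nabla U(x)\|\le2\|\lambda'\nabla E(x)-\lambda\nabla U(x)\|$.
\item $E$ is a chain.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The maximizer $p=p(x)$ is the projection of $L(Dx+\zeta)$ onto $P$, and $\nabla E(x)=D^\top p$. The claims follow from this, $0\in P$ and $\|D\|\le2\sqrt L$.

(ii) Since $p_{v,l}=-\sum_{l'\ge l}(D^\top p)_{v,l'}/\omega_{l'}$, we have $\|p\|_\infty\le\sqrt3\|D^\top p\|<1/2$. The vector $D^\top p^{[k]}$ agrees with $D^\top p$ before coordinate $k$ and vanishes after it. Its $k$th entry has absolute value at most $\sqrt Lp_k$. Hence $\|D^\top p^{[k]}\|^2\le1/16+L/4<L$.

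So only the constraints $p\ge0$ can be active, and $p$ is the positive part of $L(Dx+\zeta)$. This gives $Dx+2e_1\le\frac1L\mathbf 1$. The first row of block $v$ yields $a_v\ge-1$. The sum of its other rows yields $a_v-b_v\le1$. The sum of all rows of the first block yields $2-x_L\le1$.

(iii) Let $\xi$ have the entries $1/\omega_l$ on block $v$ and zeros elsewhere. Then $\|\xi\|\le2$ and $\xi^\top\nabla E=-p_{v,1}\le0$. Since $\nabla U\ge0$, the number $\xi^\top\nabla U=\partial U/\partial a_v+\partial U/\partial b_v$ is at least the norm of block $v$ of $\nabla U$. The Cauchy--Schwarz inequality now gives the claim for each block. Squaring and summing over $v$ proves (iii).

(iv) If $|x_l|\le\tau$ for $l\ge k$, then $(Dx+\zeta)_l\le2\sqrt L\tau-1/(2L)=0$ for $l>k$. Since $p\in P$ implies $p^{[k]}\in P$, the maximum defining $E(x)$ can be restricted to vectors with $p=p^{[k]}$. The same is true at $x^{[k]}$. For such $p$ we have $p^\top Dx=p^\top Dx^{[k]}$.
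\end{proof}

\paragraph{Embedding in high dimension}
From now on we allow two variants. In the \emph{mixed variant}, $U$ is as above. In the \emph{convex variant}, $J=0$ and $U$ is replaced by $0$.

We must make distant queries uninformative without destroying convexity. Let $O$ be a matrix with $d$ orthonormal columns, and let $R\ge5$. Put $S(t)=\int_{-\infty}^t\phi(u)\,du$, so that $S(t)=0$ for $t\le1$ and $S(t)=t-2$ for $t\ge3$. With $x=O^\top y$ and $\pi(y)=2\sqrt L\big(\sqrt{1+\|y\|^2}-R\big)$, define
\[
\widetilde U(y)=\Big(1-\phi\Big(\frac{\|y\|}{3R}\Big)\Big)U(x),\qquad
\widetilde E(y)=E(x)+S\big(\pi(y)-E(x)\big).
\]

\begin{lemma}\label{lem:embed}
If $R$ is large enough in terms of $J$, $L$ and $\theta$, the following hold in both variants.
\begin{enumerate}[(i)]
\item $0\le\widetilde U\le CT$, the function $\widetilde E$ is convex and nonnegative, and $\widetilde E(0)\le2$. For $\kappa\in[\theta,1]$, we have $[\nabla\widetilde U]_\kappa\le C$ and $[\nabla\widetilde E]_\kappa\le13L^{(1+3\kappa)/2}$.
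\item If $\|y\|\ge9R$, then $\widetilde U(y)=0$ and $\widetilde E(y)=\pi(y)-2$. This remains true if some columns of $O$ are replaced by zero.
\item If $\lambda,\lambda'\in[1/4,1]$ and $\|\lambda'\nabla\widetilde E(y)-\lambda\nabla\widetilde U(y)\|\le1/300$, then $\|y\|<3R$ and $x_d\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The cutoff in $\widetilde U$ has Lipschitz constant at most $C/R$, and its gradient has Lipschitz constant at most $C/R^2$. As $U$ and $\nabla U$ are bounded, the product rule gives $[\nabla\widetilde U]_\kappa\le[\nabla U]_\kappa+1$ for large $R$.

The map $(a,b)\mapsto a+S(b-a)$ is convex and nondecreasing in both arguments, so $\widetilde E$ is convex. Clearly $\widetilde E\ge0$ and $\widetilde E(0)=E(0)$. We have
\[
\nabla\widetilde E(y)=(1-\chi)\,O\nabla E(x)+\chi\nabla\pi(y),\qquad\chi=\phi\big(\pi(y)-E(x)\big).
\]
The function $\chi$ is $3\sqrt L$-Lipschitz. Hence $\|\nabla\widetilde E\|\le2\sqrt L$ and $[\nabla\widetilde E]_1\le4L^2+9L\le13L^2$. It follows that $[\nabla\widetilde E]_\kappa\le(4\sqrt L)^{1-\kappa}(13L^2)^\kappa\le13L^{(1+3\kappa)/2}$.

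(ii) We have $E(x)\le2+\sqrt L\|y\|$, which uses only $\|x\|\le\|y\|$. For $\|y\|\ge3R$ this gives $\pi(y)-E(x)\ge\sqrt LR-2\ge3$. So $\chi=1$ and $\widetilde E=\pi-2$ there. The claim on $\widetilde U$ is immediate.

(iii) Write $c_1=1/300$. We first show that
\begin{equation}\label{eq:radial}
\lambda'\chi\|\nabla\pi(y)\|\le2c_1\qquad\text{and}\qquad\chi\le1/2.
\end{equation}
We may assume $\chi>0$. Then $\pi(y)>0$, so $\|y\|\ge R/2$ and $\|\nabla\pi(y)\|\ge1$. For $e=y/\|y\|$ we have
\[
e^\top\nabla\pi(y)=\|\nabla\pi(y)\|,\qquad
e^\top O\nabla E(x)\ge\frac{E(x)-E(0)}{\|y\|}\ge-\frac4R,\qquad
|e^\top\nabla\widetilde U(y)|\le\frac{2|x^\top\nabla U(x)|+U(x)}R.
\]
By Lemma~\ref{lem:U}(i), the last two error terms total at most $c_1$ when $R$ is large. Taking the inner product of the vector in the hypothesis with $e$ gives the first inequality in \eqref{eq:radial}. The second follows from $\chi\le8c_1$.

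Since $\chi<1$, the proof of (ii) shows that $\|y\|<3R$. So the cutoff equals $1$ near $y$, and \eqref{eq:radial} gives
\[
\|\lambda'(1-\chi)\nabla E(x)-\lambda\nabla U(x)\|\le3c_1.
\]
By Lemma~\ref{lem:E}(iii), $\lambda\|\nabla U(x)\|\le6c_1$, and hence $\lambda'(1-\chi)\|\nabla E(x)\|\le9c_1$. Thus $\|\nabla U(x)\|\le24c_1<1/8$ and $\|\nabla E(x)\|\le72c_1<1/4$. In the mixed variant, Lemmas~\ref{lem:E}(ii) and \ref{lem:U}(iii) force $x_d>2$. In the convex variant, Lemma~\ref{lem:E}(ii) gives $x_d=x_L\ge1$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $m\ge1$, $\eps>0$ and any constants $\Delta,M_i,H_i,\nu_i,\mu_i$ as in Assumption~\ref{asm} be given. For every sufficiently large $n$, there is a distribution of problems \eqref{prob} on $\RR^n$ that satisfy Assumption~\ref{asm} with $x^0=0$ and all $g_i=0$, and have the following property. Any randomized method that makes at most $cQ-1$ oracle calls outputs a point $x$ with $\inf_{\ell>0}\ell w_\ell(x)\le\eps$ with probability at most $1/10$.
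\end{theorem}
\begin{proof}
\emph{Normalized objectives.} The variables are $(y,z_1,z_2)\in\RR^{n-2}\times\RR\times\RR$. Two indices $i,j\in[1:m]$ are chosen below. Define
\[
\hat f_i=\widetilde E(y)-z_1\ \text{ and }\ \hat f_j=-\widetilde U(y)+z_1\quad\text{if }i\ne j,\qquad\quad
\hat f_i=\widetilde E(y)-\widetilde U(y)\quad\text{if }i=j.
\]
All other objectives equal $z_2$. The smaller of the decreases of $\hat f_i$ and $\hat f_j$ is at most their average. Hence $u_0(0)\le C_1T$ for these objectives, where $C_1$ depends only on $\theta$.

Suppose that a convex combination of their gradients, with weights $\lambda_l$, has norm at most $1/300$. Its last two coordinates show that $\lambda_i,\lambda_j\ge1/4$. Lemma~\ref{lem:embed}(iii) then gives
\begin{equation}\label{eq:found}
\|y\|<3R\qquad\text{and}\qquad(O^\top y)_d\ge1.
\end{equation}

\emph{Scaling.} Let $A=600\sqrt\eps$ and $f_l(\cdot)=A\rho\hat f_l(\cdot/\rho)$ for some $\rho>0$. By \eqref{eq:minnorm}, a point $\rho(y,z_1,z_2)$ with $\ell w_\ell\le\eps$ satisfies \eqref{eq:found}. The scaling multiplies $u_0$ by $A\rho$, and it multiplies the $\kappa$-seminorms of the gradients by $A\rho^{-\kappa}$. Let $i$ attain the maximum in $N(\rho)$. Using Lemma~\ref{lem:embed}(i), we obtain the following.
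\begin{enumerate}[(a)]
\item If $T\le\rho_*/\rho$, where $\rho_*=\Delta/(C_1A)$, then $u_0(0)\le\Delta$.
\item If $L\le c_2N(\rho)$ for a small absolute constant $c_2$, then the gradient of the scaled $\widetilde E$ has $\nu_i$-seminorm at most $M_i/2$.
\item If $\rho\ge C_2r_j$ for a large $C_2=C_2(\theta)$, then the gradient of the scaled $\widetilde U$ has $\nu_j$-seminorm at most $M_j/2$ and $\mu_j$-seminorm at most $H_j$.
\end{enumerate}
We also take $C_2$ so large that $c_2C_2^{\theta/2}\ge2$. Since $\widetilde E$ is convex, the conditions in (a)--(c) imply Assumption~\ref{asm}. In the convex variant, (a) and (b) suffice.

If $C_2\min_jr_j\le\rho_*$, use the mixed variant. Let $j$ minimize $r_j$, put $\rho=C_2r_j$, and take the largest $J$ with $T\le\rho_*/\rho$. Otherwise use the convex variant with $\rho=\rho_*$, $T=1$ and $j=i$. In both cases $cr\le\rho\le Cr$ and $T\ge\rho_*/(3\rho)$.

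Put $L=\lfloor c_2N(\rho)\rfloor$. In the mixed variant $N(r_j)\ge1$, so $L\ge2$ by Lemma~\ref{lem:basic}(ii). If $L<2$ in the convex variant, then $Q\le C$ and the theorem is vacuous for small $c$. Otherwise $L\ge c(1+N(r))$, and so $d=TL\ge cQ$. It remains to show that $d-1$ calls do not suffice to reach \eqref{eq:found}.

\emph{Random rotation.} Let the columns $o_1,\ldots,o_d$ of $O$ be a uniformly random orthonormal system in $\RR^{n-2}$. Fix the random seed of the method. We may assume that it makes exactly $d-1$ queries, and we regard its output as the $d$th query. Consider an auxiliary run in which the $k$th query is answered with $o_{k+1},\ldots,o_d$ replaced by zero. Let $y^k$ be the normalized $y$-part of that query.

The point $y^k$ depends only on $o_1,\ldots,o_{k-1}$. Given these columns, each $o_l$ with $l\ge k$ is uniform on the unit sphere of their orthogonal complement. So the conditional mean of $(o_l^\top y^k)^2$ is at most $\|y^k\|^2/(n-2-d)$. By Markov's inequality, the event
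\[
\|y^k\|\le9R\ \text{ and }\ |o_l^\top y^k|\ge\tau\quad\text{for some }k\le l\le d
\]
has probability at most $81R^2d^2/(\tau^2(n-2-d))$. This is at most $1/10$ for large $n$.

Outside this event, the true and the auxiliary objectives agree in a neighborhood of every query. This follows from Lemma~\ref{lem:embed}(ii) if $\|y^k\|>9R$, and from the chain property of $U$ and $E$ otherwise. By induction, the true run equals the auxiliary run. Its output has $\|y^d\|>9R$ or $|o_d^\top y^d|<\tau$, so it violates \eqref{eq:found}.
\end{proof}

Theorem~\ref{thm:upper} with $\rho_0=r$ and Theorem~\ref{thm:lower} identify $Q$ as the complexity of the class. Its dependence on $\eps$ is as follows.

\begin{corollary}\label{cor}
Fix the constants in Assumption~\ref{asm} and let $\nu=\min_i\nu_i$. If some $H_j$ is positive, let $\mu=\min_{j:H_j>0}\max\{\mu_j,\nu_j\}$. As $\eps\to0$, the deterministic and the randomized oracle complexities of reaching $\ell w_\ell(x)\le\eps$ are $\Theta(\eps^{-\alpha})$, where
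\[
\alpha=\frac{(1+\nu)(1+3\mu)}{2\mu(1+3\nu)}\ \text{ if some }H_j>0,\qquad\quad
\alpha=\frac{1+\nu}{1+3\nu}\ \text{ if all }H_j=0.
\]
Algorithm~\ref{alg:main} with $\rho_0=1$ attains this order. So does the method that runs it with the tolerances $1,\frac14,\frac1{16},\ldots$, each time from the previous output, and therefore needs no tolerance as input.
\end{corollary}
\begin{proof}
In the first case $r=\Theta(\eps^{1/(2\mu)})$ and $\mu\ge\nu$. Hence $Q=\Theta(\eps^{-\alpha})$ with $\alpha=\frac{1+\mu}{2\mu}+\frac{\mu-\nu}{\mu(1+3\nu)}$, which is the stated value. In the second case $r=\Delta/\sqrt\eps$ and $Q=1+N(r)$. The other terms in Theorem~\ref{thm:upper} are $O(Q)$ as $\eps\to0$. For the last claim, $F(x)\le F(x^0)$ implies $u_0(x)\le\Delta$, so the costs of the successive runs are bounded by a geometric series.
\end{proof}

\subsection{Comparison with related methods}\label{sec:comparison}

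Table~\ref{table:works} lists the exponent $\alpha$ in the bound $O(\eps^{-\alpha})$. All the methods in the table are parameter-free.

\begin{table}[ht]
\centering
\caption{Complexity exponents for weakly smooth multiobjective optimization. The entry $1/(2\nu)$ requires the boundedness condition \cite[Assumption~3.1]{MIY26}.}\label{table:works}
\medskip
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l||c|c|}\hline
Convexity pattern & PGM of \cite{MIY26} & Algorithm~\ref{alg:main} and lower bound\\ \hline\hline
A roughest objective is non-convex ($\mu=\nu$) & $\frac{1+\nu}{2\nu}$ & $\frac{1+\nu}{2\nu}$\\
Non-convex objectives are smoother ($\mu>\nu$) & $\frac{1+\nu}{2\nu}$ & $\frac{(1+\nu)(1+3\mu)}{2\mu(1+3\nu)}$\\
Non-convex objectives are weakly convex ($\mu=1$) & $\frac{1+\nu}{2\nu}$ & $\frac{2(1+\nu)}{1+3\nu}$\\
All objectives are convex & $\frac1{2\nu}$ & $\frac{1+\nu}{1+3\nu}$\\ \hline
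\end{tabular}
\end{table}

\begin{itemize}
\item In the first row the rate of \cite{MIY26,PG25,AAS25} is optimal, in agreement with the single objective results \cite{CDHS20,GD26}. Whenever $\mu>\nu$, our exponent is strictly smaller. For $\mu=1$ and $\nu=1/10$, it is $22/13$ instead of $11/2$. For $\mu=\nu=1$, $m=1$ and $0<H_1\le M_1$, the quantity $Q$ is of order $\Delta\sqrt{M_1H_1}/\eps$ for small $\eps$, which is the rate of \cite{LOZ23}.

\item Take $m=2$, a non-convex $f_1$ with Lipschitz gradient, and a convex $f_2$ with $\nu<1$. Separately, their classes have the exponents $1$ and $\frac{1+\nu}{1+3\nu}<1$. The pair has the exponent $\frac{2(1+\nu)}{1+3\nu}>1$. So one smooth non-convex objective squares the complexity of the convex one.

This is not caused by the unbounded linear terms in the hard instance, if the output must satisfy $F(x)\le F(x^0)$ as ours does. For small $\eps$, the proof of Theorem~\ref{thm:lower} selects $j=1$ and $i=2$. Replace $\pm z_1$ by the convex functions $S(\pm z_1+Z+3)-Z-1$, where $Z=W_J+2$. Values and gradients do not change for $|z_1|\le Z$, and every point with $|z_1|>Z$ increases one of the objectives. After adjusting the constants, the same lower bound thus holds with $F_l(x^0)-\inf F_l\le\Delta$ for $l=1,2$.

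\item In the convex case, $\frac{1+\nu}{1+3\nu}<\frac1{2\nu}$ for all $\nu<1$, and we need only $u_0(x^0)<\infty$. Our optimality claim refers to this class, not to the smaller class defined by a bound on the distance to the Pareto set.

\item The conclusion of \cite{MIY26} asks for a method whose merit function converges to zero without a fixed tolerance. The last method of Corollary~\ref{cor} has this property, at the optimal rate.
\end{itemize}

\section{Conclusion}\label{sec:conclusion}

We have shown that the oracle complexity of weakly smooth multiobjective optimization is the product \eqref{eq:Q}. The least convex objective determines the number of local problems, and the roughest objective determines the cost of each. One method attains this bound for every convexity pattern without knowing the pattern.

The results have some limitations. The constants deteriorate as $\theta\to0$, and exponents $\nu_i=0$ are excluded because they call for a different notion of stationarity. The subproblems contain a ball constraint and a norm term in addition to the usual multiobjective proximal model, and we assume that they are solved exactly. Finally, the lower bound needs a large dimension. The complexity of problems with mixed convexity in a fixed dimension remains open.

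\end{document}
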